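\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Greedy Minimum Entropy Coupling of Two Variables:\\ The Worst-Case Error Is Exactly $2/5$ Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the greedy algorithm of Kocaoglu, Dimakis, Vishwanath and Hassibi for the \textit{minimum entropy coupling problem}, which asks for a joint distribution of least entropy with prescribed marginals. The problem is NP-hard already for two variables. In that case the best known guarantee for the greedy algorithm is an additive error of $\log_2(e)/e\approx 0.53$ bits, while known examples have error approaching $0.4$ bits.

We close this gap. For any two marginals and any way of breaking ties, the greedy coupling is within $2/5$ bit of the global optimum, and this constant cannot be lowered. The proof splits $x\log_2(1/x)$ into two subadditive functions, which are built scale by scale to fit the run of the algorithm.
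\end{abstract}

\section{Introduction}
Entropic causal inference \cite{KDVHa} orients the causal relation between two discrete variables by comparing the amount of unobserved randomness that each direction requires. Computing this amount is a \textit{minimum entropy coupling problem}: among the joint distributions with $m$ given marginals, each on $n$ states, one seeks a distribution of least entropy. The case $m=2$ corresponds to a binary cause. It is also the problem of maximizing mutual information under marginal constraints, and it is the case used in perfectly secure steganography \cite{Stego}.

The problem is NP-hard for $m=2$ \cite{KSS}, and these applications rely on the greedy algorithm of Kocaoglu et al.\ \cite{KDVHa}. In \cite{KDVHb}, the same authors showed that its output is a local optimum. For a two-phase variant they also bounded the distance to the global optimum, by a quantity that can grow like $\log n$, and they suggested that a tighter guarantee should hold. For two variables, the error of the greedy algorithm was later bounded by $1$ bit \cite{Rossi} and then by $\log_2(e)/e\approx0.53$ bits \cite{CKQGK}.

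In this work we determine the worst-case error for two variables: it is exactly $2/5$ bit. The new part is the upper bound. Marginals with error approaching $0.4$ are among the examples in the appendix of \cite{CKQGK}.

Section \ref{sec:related} reviews earlier guarantees and Section \ref{sec:background} recalls the algorithm. In Section \ref{sec:main} we state the main theorem and reduce it to the existence of a certain pair of subadditive functions. We construct this pair in Section \ref{sec:construction}. Section \ref{sec:example} verifies the matching example.

\section{Related Work}
\label{sec:related}
The first constant guarantees compared a coupling with the greatest lower bound of the marginals in the majorization order. For two variables, Cicalese et al.\ \cite{CGV} obtained an error of $1$ bit with an algorithm of their own, and Rossi \cite{Rossi} obtained the same error for the greedy algorithm. For any number of variables, Li \cite{Li} gave an algorithm with error $2$ bits, and Compton \cite{C22} proved the bound $\log_2 e\approx1.44$ for the greedy algorithm.

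A stronger lower bound on the optimum, called the profile or information spectrum bound, was found by Compton et al.\ \cite{CKQGK} and by Shkel and Yadav \cite{SY}. The paper \cite{CKQGK} is the closest to ours. It shows that the greedy error is at most $\log_2(e)/e$ for two variables and at most $(1+\log_2e)/2\approx1.22$ in general. For two variables, it bounds the loss of each step by a multiple of the mass assigned in that step. We borrow this accounting. In place of the profile we use a lower bound given by subadditive functions, a kind of dual certificate that is classical in integer programming \cite{GJ}. Our contribution is the construction of a certificate for which each step loses at most $2/5$ of its mass.

Another line of work designs approximation schemes. Compton \cite{C25} gave one for every fixed $m$. Wang \cite{Wang} achieves error $\varepsilon$ for arbitrary $m$ in time $2^{\widetilde O(\varepsilon^{-2})}$ times a polynomial in the input length. These schemes can be more accurate than the greedy algorithm, at a much higher cost, and they do not determine its error. Our result concerns the greedy algorithm itself, and we make no new claim for $m\geq3$.

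\section{Background}
\label{sec:background}
\subsection{Notation}
We write $\log$ for the base $2$ logarithm, $\ln$ for the natural logarithm, $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Let $\phi(x)=x\log(1/x)$ for $x>0$ and $\phi(0)=0$. The entropy $H$ of a vector or matrix is the sum of $\phi$ over its entries. The \emph{defect} of a function $f$ is
\[
\delta_f(x,y)=f(x)+f(y)-f(x+y),
\]
and $f$ is \emph{subadditive} if $\delta_f\geq0$ wherever it is defined.

\subsection{Greedy Minimum Entropy Coupling Algorithm}
Algorithm \ref{alg:greedy} is the algorithm of \cite{KDVHa,KDVHb} for two marginals. Each step exhausts a row or a column, so no cell is selected twice and there are at most $2n-1$ steps. With two heaps and a sparse output, the running time is $O(n\log n)$.

\begin{algorithm}[ht]
\caption{Greedy Coupling of Two Marginals}
\label{alg:greedy}
\begin{algorithmic}[1]
\State \textbf{Input:} probability vectors $\mathbf p,\mathbf q$ on $[n]$.
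\State $\mathbf U\leftarrow\mathbf 0$, $k\leftarrow1$.
\While{$\mathbf p\neq\mathbf 0$}
\State Choose a largest entry $a_k=\mathbf p(i)$ and a largest entry $b_k=\mathbf q(j)$, breaking ties arbitrarily.
\State Set $g_k=\min\{a_k,b_k\}$ and $\mathbf U(i,j)\leftarrow g_k$.
\State $\mathbf p(i)\leftarrow a_k-g_k$, \ $\mathbf q(j)\leftarrow b_k-g_k$, \ $k\leftarrow k+1$.
\EndWhile
\State \Return $\mathbf U$.
\end{algorithmic}
\end{algorithm}

The sequences $(a_k)$ and $(b_k)$ are nonincreasing, and $H(\mathbf U)=\sum_k\phi(g_k)$. From now on $\mathbf p$ and $\mathbf q$ denote the input vectors.

\section{Greedy Algorithm Is Within $2/5$ Bit of the Global Optimum}
\label{sec:main}
We begin with the benchmark and the main theorem.

\begin{definition}[Minimum Entropy Coupling]
A coupling of $\mathbf p$ and $\mathbf q$ is a nonnegative matrix with row sums $\mathbf p$ and column sums $\mathbf q$. The least entropy of a coupling is denoted by $H^*(\mathbf p,\mathbf q)$.
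\end{definition}

\begin{theorem}
\label{thm:main}
For all $n$, all probability vectors $\mathbf p,\mathbf q$ on $[n]$ and every way of breaking ties, the output of Algorithm \ref{alg:greedy} satisfies
\[
H(\mathbf U)\leq H^*(\mathbf p,\mathbf q)+\frac25 .
\]
Under no tie-breaking rule can $2/5$ be replaced by a smaller constant.
\end{theorem}

Throughout, $c=2/5$ and $\omega=14/13$.

\subsection{Subadditive Certificates}
A \emph{certificate} is a pair $(f,h)$ of subadditive functions on $[0,1]$ with $f(0)=h(0)=0$ and $f+h=\phi$.

\begin{lemma}
\label{lem:dual}
For every certificate $(f,h)$,
\begin{equation}
\label{eq:dual}
H(\mathbf U)-H^*(\mathbf p,\mathbf q)\leq\sum_k\big[\delta_f(g_k,a_k-g_k)+\delta_h(g_k,b_k-g_k)\big].
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathbf P$ be any coupling. Subadditivity of $f$ along the rows and of $h$ along the columns gives $H(\mathbf P)\geq\sum_if(\mathbf p(i))+\sum_jh(\mathbf q(j))$. The algorithm reduces both vectors to zero, so the right side telescopes to
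\[
\sum_k\big[f(a_k)-f(a_k-g_k)+h(b_k)-h(b_k-g_k)\big].
\]
Subtract this from $H(\mathbf U)=\sum_k[f(g_k)+h(g_k)]$.
\end{proof}

\subsection{Structure of the Greedy Steps}
Call step $k$ a \emph{$\mathbf p$-step} if $a_k>\omega b_k$, a \emph{$\mathbf q$-step} if $b_k>\omega a_k$, and \emph{narrow} otherwise. The \emph{interval} of the step is $[g_k,\max\{a_k,b_k\}]$. The two types of non-narrow steps occupy alternating ranges of scales.

\begin{lemma}
\label{lem:blocks}
Suppose that some step is not narrow. There are $0<t_0<\dots<t_N=1$ with $t_j\geq\omega t_{j-1}$ such that the interval of each non-narrow step lies in some $[t_{j-1},t_j]$, where $j$ is odd for all steps of one type and even for all steps of the other type.
\end{lemma}
\begin{proof}
If $k<l$, step $k$ is a $\mathbf p$-step and step $l$ is a $\mathbf q$-step, then $\max\{a_l,b_l\}=b_l\leq b_k=g_k$. The same holds with the types exchanged. Thus the interval of a step lies below the interval of every earlier step of the opposite type.

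Delete the narrow steps and cut the remaining sequence into maximal runs of one type. Number the runs $1,\dots,N$ from last to first. Let $t_{j-1}$ be the smallest $g_k$ in run $j$, and let $t_N=1$. All intervals of run $j$ lie in $[t_{j-1},t_j]$. Their endpoints have ratio greater than $\omega$, so $t_j\geq\omega t_{j-1}$.
\end{proof}

The next theorem, proved in Section \ref{sec:construction}, provides a certificate for any such sequence.

\begin{theorem}
\label{thm:cert}
Let $0<t_0<\dots<t_N=1$ with $t_j\geq\omega t_{j-1}$. There is a certificate $(F_0,F_1)$ such that, for all $j\in[N]$,
\[
\delta_{F_{j\bmod2}}(g,r)\leq cg\qquad\text{whenever } t_{j-1}\leq g\leq g+r\leq t_j .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If all steps are narrow, take $f=h=\phi/2$. Otherwise apply Theorem \ref{thm:cert} to the sequence of Lemma \ref{lem:blocks}. Let $f$ be the function whose parity belongs to the $\mathbf p$-steps, and let $h$ be the other.

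In each term of \eqref{eq:dual}, at least one of the two defects has second argument $0$ and vanishes. For a $\mathbf p$-step or a $\mathbf q$-step, the other is at most $cg_k$ by Theorem \ref{thm:cert}. For a narrow step we use $\delta_f,\delta_h\leq\delta_f+\delta_h=\delta_\phi$. The function $\delta_\phi$ is homogeneous of degree one and increasing in each argument, so the term is at most
\[
g_k\,\delta_\phi(1,1/13)=g_k\,\frac{14\log14-13\log13}{13}<0.3998\,g_k .
\]
Since $\sum_kg_k=1$, the upper bound follows. Sharpness is shown in Section \ref{sec:example}.
\end{proof}

\section{Construction of the Certificate}
\label{sec:construction}
We build the certificate from small scales to large ones. On each range $[t_{j-1},t_j]$, the function that needs small defects is continued piecewise linearly, and the other is $\phi$ minus this one. We identify conditions under which such a continuation exists, and show that they hold again at $t_j$ with the two functions exchanged.

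\subsection{Constants and Elementary Estimates}
Define
\begin{gather*}
\sigma=\tfrac12\log e-c=0.32134\ldots,\qquad s=c-\sigma=0.07865\ldots,\qquad \kappa=\tfrac{\log e}{e}=0.53073\ldots,\\
\Delta=\log\omega=0.10691\ldots,\qquad z_0=\omega/2=7/13.
\end{gather*}
For $r\in[0,1]$ and real $x$, let
\begin{gather*}
B(r)=\min\Big\{\frac{1-r}{3},\ s,\ \sigma(2r-1)^+\Big\},\qquad Q(r)=\phi(r)+\sigma r(2r-1),\\
\Psi(x)=\max_{0\leq r\leq1}\{\phi(r)+rB(r)+xr\}.
\end{gather*}
The function $B$ is nonnegative and $1$-Lipschitz. Maximizing over $r$ gives
\begin{equation}
\label{eq:conj}
\phi(r)+xr\leq\kappa2^x .
\end{equation}
We use \eqref{eq:conj} with the following values, which are rounded up.
\begin{center}\small
\begin{tabular}{c|ccccccccc}
\toprule
$x$&$-\frac13-\frac\sigma4$&$-\frac13$&$-s-0.14$&$-s-\frac\sigma4$&$-s$&$\frac{3\sigma}4$&$\frac13-s$&$\sigma$&$\frac13+\sigma$\\
\midrule
$\kappa2^x$&$0.399$&$0.422$&$0.457$&$0.476$&$0.503$&$0.628$&$0.634$&$0.664$&$0.836$\\
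\bottomrule
\end{tabular}
\end{center}

\begin{lemma}
For $r\in[0,1]$ and $w\in[0,1/3]$,
\begin{gather}
Q(r)\leq\min\{0.451+0.134r,\ 0.475+0.073r\},\label{eq:Qtan}\\
2\phi(r)+4\sigma r^2-cr\leq2c+\sigma,\label{eq:tight}\\
\Psi(w-s)\leq0.503+0.41w,\qquad\Psi(w+\sigma)\leq0.675+0.623w,\label{eq:Psi}\\
2^{-w}(w+c)\leq s+z_0(w+2\sigma),\label{eq:exp}\\
\phi(r)+rB(r)+\sigma r\leq0.42\quad\text{if }r\geq1/\omega.\label{eq:nearone}
\end{gather}
\end{lemma}
\begin{proof}
Since $4\sigma<\log e$, the function $Q$ is concave on $[0,1]$. Its tangent at $\rho$ has intercept $\rho\log e-2\sigma\rho^2$ and slope $\log(1/\rho)-\log e+\sigma(4\rho-1)$. The tangents at $3/8$ and $2/5$ give \eqref{eq:Qtan}. The tangent at $1/2$ is exactly $c+\sigma/2+(c/2-\sigma)r$, which gives \eqref{eq:tight}. This identity is the reason for the choice of $\sigma$.

Since $\Psi$ is convex, it is enough to check \eqref{eq:Psi} at $w=0$ and $w=1/3$. On $[0,1/2]$ we have $B=0$, and \eqref{eq:conj} suffices. On $[1/2,1]$ we have
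\[
\phi(r)+rB(r)\leq R(r):=\min\{Q(r),\phi(r)+sr\}.
\]
The concave function $R$ has a corner at $c/(2\sigma)=0.62237\ldots$, with value $0.47474\ldots$ and one-sided slopes $-0.2799\ldots$ and $-0.6799\ldots$. Hence $R(r)+xr\leq0.4748+0.6224x$ for $0.28\leq x\leq0.67$. This covers $x=\sigma$ and $x=1/3+\sigma$. For $x=1/3-s$ and $r\geq1/2$, we get $R(r)+xr\leq R(r)+0.28r-(0.28-x)/2<0.637$. For $x=-s$, \eqref{eq:Qtan} gives $R(r)-sr\leq0.475$.

For \eqref{eq:exp}, the quantity $2^w(s+z_0(w+2\sigma))-w-c$ is at least
\[
(1+0.693w)(0.424+0.538w)-w-0.4\geq0.024-0.169w+0.372w^2,
\]
and this quadratic has negative discriminant. Finally, $\phi(r)+r(1-r)/3+\sigma r$ decreases on $[1/\omega,1]$ and equals $0.4197\ldots$ at $1/\omega$. This gives \eqref{eq:nearone}.
\end{proof}

\subsection{Admissible Pairs}
For a pair $(f,h)$ we write $u(x)=f(x)/x$ and $v(x)=h(x)/x$, so that $f+h=\phi$ means $u(x)+v(x)=\log(1/x)$. In the following definition the current scale is normalized to $1$, and $f$ is the function that needs small defects on the next range.

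\begin{definition}
A pair $(f,h)$ of continuous functions on $[0,1]$, both vanishing at $0$ and $1$ and with $f+h=\phi$, is \emph{admissible} if the following hold.
\begin{itemize}
\item[\rm(A1)] $f$ and $h$ are subadditive, and $h(y)+h(z)\geq-c(y+z-1)$ for $y,z\in[0,1]$ with $y+z\geq1$.
\item[\rm(A2)] $u(y)-u(x)\leq B(x/y)$ and $v(y)-v(x)\leq B(x/y)$ for $0<x\leq y\leq1$.
\item[\rm(A3)] $v(r)\geq\sigma\min\{1-2r,1/4\}$ for $0<r\leq1$.
\item[\rm(A4)] $f\geq0$; \ $f(z)\geq2\sigma(1-z)$ for $z\geq0.88$; \ and $u(z)\geq\min\{0.14,\ \Delta+\sigma(1-2\omega z)\}$ for $0<z<z_0$.
\item[\rm(A5)] $(f(x)-sx)+(f(y)+\sigma y)\leq2c+\sigma$ for $x,y\in[0,1]$.
\end{itemize}
\end{definition}

Since $\ln(1/z)\geq1-z$, we have
\begin{equation}
\label{eq:A4easy}
u(z)\geq\ln(1/z)\quad\Longrightarrow\quad\text{the requirements of (A4) hold at }z.
\end{equation}

\begin{lemma}
\label{lem:base}
The pair $(3\phi/4,\phi/4)$ is admissible.
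\end{lemma}
\begin{proof}
Both functions are nonnegative and concave, and $u,v$ are decreasing. This gives (A1) and (A2). For (A3), note that $v\geq0$, and $v(r)\geq1/4$ for $r\leq1/2$. Condition (A4) follows from \eqref{eq:A4easy} because $\frac34\log e>1$. Condition (A5) follows from $\frac32\kappa<2c$.
\end{proof}

We record two consequences for later use. Condition (A2) with $y=1$ gives $v(r)\geq-B(r)$, and hence
\begin{equation}
\label{eq:fromA2}
f(r)\leq\phi(r)+rB(r),\qquad f(r)+\sigma r\leq\min\{\phi(r)+cr,\ 0.675\}.
\end{equation}
Here $\phi(r)+cr$ is decreasing on $[1/2,1]$. Condition (A3) says that $f(r)\leq\phi(r)-\sigma r/4$ for $r\leq3/8$ and $f(r)\leq Q(r)$ for $r\geq3/8$. By \eqref{eq:conj} and \eqref{eq:Qtan}, (A3) alone therefore implies
\begin{equation}
\label{eq:fromA3}
f(r)-sr\leq0.476,\qquad f(r)\leq c+r/3\qquad(0\leq r\leq1).
\end{equation}

To an admissible pair we attach the numbers
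\[
A=\Big(\max_{[0,1]}\{f(r)-sr\}-c\Big)^+,\qquad M=\max_{[0,1]}\{f(r)+\sigma r\},\qquad\tau=\max\Big\{\omega,\frac{A+M-s}{\sigma}\Big\}.
\]
By \eqref{eq:fromA3}, $A\leq s$. Also $A+M-s\leq2\sigma$, by (A5) if $A>0$ and by \eqref{eq:fromA2} if $A=0$. Thus
\[
0\leq A\leq s,\qquad\omega\leq\tau\leq2 .
\]
The next lemma shows that one small value of $u$ forces these numbers to be small.

\begin{lemma}
\label{lem:key}
Let $(f,h)$ be admissible, let $0<z\leq1$, and suppose that $w:=u(z)<1/3$.
\begin{itemize}
\item[\rm(a)] If $z\geq z_0$, then $f(z)\geq\sigma(\tau-2z)$.
\item[\rm(b)] If $z<z_0$, then $f\leq c$ on $[0,1]$, and so $A=0$.
\item[\rm(c)] If $z<z_0$ and $w<0.14$, then $w>0.05$ and $\sigma(\tau-2z)\leq w-0.05$.
\end{itemize}
\end{lemma}
\begin{proof}
By (A4), $w\geq0$. Put $\alpha=0.503+0.41w<0.64$ and $\beta=0.675+0.623w$. For $r\leq z$, condition (A2) for $v$ gives $u(r)\leq w+\log(z/r)+B(r/z)$. Hence $f(r)+xr\leq z\Psi(w+x)$, and by \eqref{eq:Psi},
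\begin{equation}
\label{eq:below}
f(r)-sr\leq z\alpha,\qquad f(r)+\sigma r\leq z\beta\qquad(r\leq z).
\end{equation}
Condition (A2) for $u$ gives
\begin{equation}
\label{eq:above}
f(r)\leq r\big(w+B(z/r)\big)\qquad(r\geq z).
\end{equation}
In particular $f(r)<c$ for all $r\geq z$. For $r\leq1/\omega$ this follows from $(1/3+s)/\omega<c$, and for $r\geq1/\omega$ from \eqref{eq:nearone} and \eqref{eq:fromA2}.

(a) We must show that $\sigma\tau\leq z(w+2\sigma)$. This is clear if $\tau=\omega=2z_0$. It is also clear if $zw\geq2\sigma(1-z)$, since $\tau\leq2$. So assume that $\sigma\tau=A+M-s$ and $zw<2\sigma(1-z)$. Then $z<0.88$ by (A4).

For $r\geq z$, \eqref{eq:above} and \eqref{eq:fromA2} give
\[
f(r)+\sigma r\leq\min\{r(w+c),\ \phi(r)+cr\}\leq2^{-w}(w+c),
\]
where we use the first expression for $r\leq2^{-w}$ and the second for $r\geq2^{-w}$. Together with \eqref{eq:exp} and \eqref{eq:below}, we obtain
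\[
A\leq(z\alpha-c)^+,\qquad M\leq\max\{z\beta,\ s+z_0(w+2\sigma)\}.
\]
Since $z_0\alpha<c$ and $\alpha<2\sigma$, we have $A\leq(z-z_0)(w+2\sigma)$. This settles the case $M\leq s+z_0(w+2\sigma)$. Suppose now that $M\leq z\beta$. If $A=0$, the claim follows from $\beta-w-2\sigma\leq0.675-2\sigma<s$. If $A>0$, then
\begin{align*}
A+M-s-z(w+2\sigma)&\leq z(1.178-2\sigma)+0.033zw-c-s\\
&\leq0.536z+0.022(1-z)-c-s<0.475-c-s<0.
\end{align*}

(b) For $r\leq z$, \eqref{eq:below} gives $f(r)\leq z_0(\alpha+s)<c$. The range $r\geq z$ was treated above.

(c) By (A4), $w\geq\Delta+\sigma(1-2\omega z)$. Since $2z<\omega$, this gives $w>\Delta-\sigma(\omega^2-1)>0.05$. It also gives
\begin{equation}
\label{eq:zlarge}
\sigma(1/\omega-2z)\leq(w-\Delta)/\omega,
\end{equation}
and therefore $\sigma(\omega-2z)\leq\sigma(\omega-1/\omega)+(w-\Delta)/\omega\leq w-0.05$. This is the claim when $\tau=\omega$.

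Otherwise $\sigma\tau=M-s$ by (b), and $M>s+\sigma\omega>0.42$. As $z\beta<0.42$, \eqref{eq:below} and \eqref{eq:nearone} show that $M$ is attained at some $r\in[z,1/\omega]$. By \eqref{eq:above},
\[
M\leq rw+\sigma(2z-r)^++\sigma r=rw+2\sigma z+\sigma(r-2z)^+ .
\]
With \eqref{eq:zlarge} this yields
\[
\sigma(\tau-2z)\leq\frac{w+(w-\Delta)^+}{\omega}-s\leq w-0.05 .
\]
The last inequality holds at $w=0$ and at $w=0.14$, and hence between them by convexity.
\end{proof}

\subsection{Extension to the Next Range}
Fix an admissible pair $(f,h)$ and a number $\lambda\geq\omega$. Call the pair \emph{heavy} if $u(z)\geq1/3$ for all $0<z<z_0$, and \emph{light} otherwise. Put
\[
K(x)=\begin{cases}\min\{x/3,\ A+sx\}&\text{if the pair is heavy},\\0&\text{if the pair is light},\end{cases}
\]
and let $T=\max\{\tau,3\lambda/4\}$ and $\psi(a)=-\sigma(a-T)^+$. Extend the pair to $[0,\infty)$ by
\begin{equation}
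\label{eq:ext}
f(a)=\min\{K(a-1),\ \sigma(\tau-a)^+\}+\psi(a),\qquad h(a)=\phi(a)-f(a)\qquad(a\geq1).
\end{equation}
The extension is continuous at $1$. It has the following properties.
\begin{itemize}
\item[(P1)] $f\geq\psi$ on $[0,\infty)$, so $f\geq0$ on $[0,T]$. If $a\geq1$ and $f(a)\neq\psi(a)$, then the pair is heavy, $a<\tau$ and $f(a)\leq\sigma(\tau-a)$.
\item[(P2)] On $[1,\infty)$, $f$ is piecewise linear with slopes in $[-\sigma,1/3]$, and
\[
\min\{K(a-1),\sigma(\tau-a)\}\leq f(a)\leq K(a-1)\leq A+s(a-1)\leq sa .
\]
\item[(P3)] For $1\leq x\leq y$, we have $h(y)-h(x)\leq-(y-x)$ and $v(y)-v(x)\leq-\ln(y/x)$.
\item[(P4)] If $z_0\leq z\leq T$ and $u(z)<1/3$, then $f(z)\geq\sigma(\tau-2z)^+$.
\end{itemize}
Properties (P1) and (P2) are read off from \eqref{eq:ext}. Property (P3) holds because, away from the breakpoints, $h'(a)\leq\sigma-\log e<-1$ and $av'(a)=u(a)-f'(a)-\log e\leq c-\log e<-1$. Property (P4) follows from (P1), together with Lemma \ref{lem:key}(a) for $z\leq1$ and $\tau\leq2$ for $z>1$.

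\begin{lemma}
\label{lem:step}
For all $g\geq1$ and $r\geq0$, we have $\delta_f(g,r)\leq cg$.
\end{lemma}
\begin{proof}
If $r\geq1$, (P2) gives $\delta_f(g,r)=f(g)+[f(r)-f(r+g)]\leq sg+\sigma g=cg$.

Let $r<1$ and $a=g+r$. We have $f(r)-c\leq K(r)$. For a heavy pair this follows from \eqref{eq:fromA3} and the definition of $A$, and for a light pair from Lemma \ref{lem:key}(b). Since $f(g)\leq(g-1)/3\leq c(g-1)$,
\[
f(g)+f(r)-cg\leq f(r)-c\leq K(r)\leq K(a-1).
\]
Moreover,
\[
f(g)+f(r)-cg+\sigma a=[f(g)-sg]+[f(r)+\sigma r]\leq A-s+M\leq\sigma\tau .
\]
Thus $f(g)+f(r)-cg\leq\min\{K(a-1),\sigma(\tau-a)\}\leq f(a)$.
\end{proof}

\begin{lemma}
\label{lem:sub}
The extended functions $f$ and $h$ are subadditive on $[0,\infty)$, and the inequalities of {\rm(A2)} hold for all $0<x\leq y<\infty$.
\end{lemma}
\begin{proof}
For subadditivity, it remains to consider $0<z\leq y$ with $a=y+z>1$.

\emph{Subadditivity of $f$.} The function $\psi$ is concave and vanishes at $0$, so it is subadditive. If $f(a)=\psi(a)$, we are done by (P1). Otherwise the pair is heavy, $a<\tau$ and $f(y)\geq0$. If $u(z)\geq1/3$, then $f(a)\leq f(y)+z/3\leq f(y)+f(z)$. Here the first inequality uses the slope bound when $y\geq1$, and $f(a)\leq(a-1)/3$ when $y<1$. If $u(z)<1/3$, then $z\geq z_0$ because the pair is heavy, and (P4) gives $f(z)\geq\sigma(\tau-2z)\geq\sigma(\tau-a)\geq f(a)$.

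\emph{Subadditivity of $h$.} If $y\leq1$, then $h(a)\leq-(a-1)\leq h(y)+h(z)$ by (P3) and (A1). If $z\leq1<y$, then $h(a)-h(y)\leq-z\leq-zB(z)\leq h(z)$. If $z>1$, then $v(a)\leq\min\{v(y),v(z)\}$ by (P3), which again gives the claim.

For (A2), it remains to consider $y>1$.

\emph{The bound for $v$.} For $x\geq1$ use (P3). For $x<1$,
\[
v(y)-v(x)\leq-\ln y+B(x)\leq B(x/y),
\]
since $B$ is $1$-Lipschitz and $x-x/y\leq\ln y$.

\emph{The bound for $u$.} If $f(y)=\psi(y)$, then $u(y)=\psi(y)/y\leq\psi(x)/x\leq u(x)$. Otherwise the pair is heavy, $y<\tau$ and $f(x)\geq0$, so
\[
u(y)-u(x)\leq\frac{f(y)-f(x)}{y}.
\]
We compare the right side with the three terms in $B(x/y)$. It is at most $u(y)\leq s$. It is at most $(1-x/y)/3$, since $f(y)\leq f(x)+(y-x)/3$ as above. For the third term we may assume that $u(x)<1/3$, as otherwise $u(y)-u(x)<0$. Then $x\geq z_0$, and (P1) and (P4) give $f(y)-f(x)\leq\sigma(\tau-y)-\sigma(\tau-2x)=\sigma(2x-y)$.
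\end{proof}

\subsection{Admissibility at the Next Scale}
The \emph{normalization} of a function $F$ at scale $t$ is
\[
F^t(x)=\frac{F(tx)-xF(t)}{t}.
\]
This operation is linear in $F$ and satisfies
\begin{equation}
\label{eq:norm}
\phi^t=\phi,\qquad(F^t)^\lambda=F^{t\lambda},\qquad\delta_{F^t}(x,y)=\delta_F(tx,ty)/t .
\end{equation}

\begin{lemma}
\label{lem:next}
For the extension \eqref{eq:ext}, the pair $(\tilde f,\tilde h)=(h^\lambda,f^\lambda)$ on $[0,1]$ is admissible.
\end{lemma}
\begin{proof}
The new functions are continuous, vanish at $0$ and $1$, and sum to $\phi$. The corresponding ratios are
\[
\tilde u(r)=v(\lambda r)-v(\lambda),\qquad\tilde v(r)=u(\lambda r)-u(\lambda).
\]

\medskip\noindent\emph{Conditions (A1) and (A2).} Subadditivity and (A2) follow from Lemma \ref{lem:sub}. If $a=y+z\geq1$, then subadditivity of $f$ and (P2) give
\[
\tilde h(y)+\tilde h(z)\geq\frac{f(\lambda a)-af(\lambda)}{\lambda}\geq-(a-1)(\sigma+u(\lambda))\geq-c(a-1).
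\]

\medskip\noindent\emph{Condition (A4).} If $\lambda z\geq1$, then $\tilde u(z)\geq\ln(1/z)$ by (P3), and \eqref{eq:A4easy} applies. Let $\lambda z<1$. By (A2) and (A3), $v\geq G$ on $(0,1]$, where
\[
G(x)=\max\big\{-B(x),\ \sigma\min\{1-2x,1/4\}\big\}.
\]
The function $G$ is $1$-Lipschitz, and $(\lambda-\omega)z\leq1-\omega/\lambda\leq\ln(\lambda/\omega)$. Hence $v(\lambda z)\geq G(\omega z)-\ln(\lambda/\omega)$. Since $\omega\leq T$, we have $u(\omega)\geq0$, that is, $v(\omega)\leq-\Delta$. By (P3), $v(\lambda)\leq-\Delta-\ln(\lambda/\omega)$. Therefore
\[
\tilde u(z)\geq\Delta+G(\omega z).
\]
The first requirement of (A4) follows from $\Delta>s$, and the third from $\Delta+\sigma/4>0.14$. For $z\geq0.88$ we get $\tilde u(z)\geq\Delta-(1-0.88\omega)/3>0.089$, so $\tilde f(z)>0.078>2\sigma(1-z)$.

\medskip\noindent\emph{Lower bounds on $\tilde v$.} Let $0<r\leq3/4$ and $z=\lambda r$. Then $z\leq T$, so $u(z)\geq0$. If $T>\tau$, then $T=3\lambda/4$ and $u(\lambda)=-\sigma/4$, so
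\begin{equation}
\label{eq:long}
\tilde v(r)\geq\sigma/4 .
\end{equation}
If $T=\tau$, put $E=\sigma+u(\lambda)$. Then $\tilde v(r)=u(z)+\sigma-E$. Also $E\leq c$ by (P2), and $E\leq\sigma\tau/\lambda$ by \eqref{eq:ext}. In this case we distinguish three types of $r$.
\begin{itemize}
\item \emph{Type I:} $u(z)\geq1/3$. Then $\tilde v(r)\geq1/3-s>\sigma/4$.
\item \emph{Type II:} $u(z)<1/3$ and $z<z_0$. The pair is light, so $E\leq\sigma$ and $\tilde v(r)\geq u(z)$. If $u(z)<0.14$, Lemma \ref{lem:key}(c) gives $E\leq2\sigma r+(u(z)-0.05)/\lambda\leq2\sigma r+u(z)-0.05$. Thus in all cases
\begin{equation}
\label{eq:typeII}
\tilde v(r)\geq\min\{0.14,\ \sigma(1-2r)+0.05\}.
\end{equation}
\item \emph{Type III:} $u(z)<1/3$ and $z\geq z_0$. By (P4), $ru(z)=f(z)/\lambda\geq(E-2\sigma r)^+$, so
\begin{equation}
\label{eq:typeIII}
r\tilde v(r)\geq(\sigma-E)r+(E-2\sigma r)^+ .
\end{equation}
\end{itemize}

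\medskip\noindent\emph{Condition (A3).} For $r\geq1/2$ it follows from (A2), which is already proved. For $r<1/2$ it follows from the bounds above. For type III we use $(E-2\sigma r)^+\geq r(E-2\sigma r)$ to get $\tilde v(r)\geq\sigma(1-2r)$.

\medskip\noindent\emph{Condition (A5).} We may now apply \eqref{eq:fromA2} and \eqref{eq:fromA3} to $\tilde f(r)=\phi(r)-r\tilde v(r)$. Put
\[
X=\tilde f(x)-sx,\qquad Y=\tilde f(y)+\sigma y .
\]
We must show that $X+Y\leq2c+\sigma=1.1213\ldots$. If $x>y$, exchanging $x$ and $y$ increases $X+Y$. By this and continuity, we may assume that $0<x\leq y$. We always have $X\leq0.476$ and $Y\leq0.675$.

If $y\geq3/4$, then $Y\leq\phi(3/4)+3c/4<0.612$. If $\tilde v(y)\geq\sigma/4$, then $Y\leq\kappa2^{3\sigma/4}\leq0.628$. In both cases $X+Y\leq1.104$. In view of \eqref{eq:long}, we may therefore assume that $y<3/4$, that $T=\tau$, and that $y$ is not of type I.

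If $x$ is of type I, then $X\leq\kappa2^{-1/3}\leq0.422$ and $X+Y\leq1.097$.

If $x$ is of type II, then \eqref{eq:typeII} and \eqref{eq:Qtan} give
\[
X\leq\max\{\kappa2^{-s-0.14},\ Q(x)-(s+0.05)x\}\leq0.457 .
\]
Here $E\leq\sigma$, so $\tilde v(y)\geq0$ and $Y\leq\kappa2^\sigma\leq0.664$. Thus $X+Y\leq1.121$.

Finally, let $x$ be of type III. Since $y\geq x$ and $y$ is not of type I, it is of type III as well. Put $\rho=(x+y)/2$. By \eqref{eq:typeIII} and the concavity of $\phi$, for any $\mu,\nu\in[0,1]$,
\begin{equation}
\label{eq:final}
X+Y\leq2\phi(\rho)+2\rho E-cx-\mu(E-2\sigma x)-\nu(E-2\sigma y).
\end{equation}
Let $\eta=c/(4\sigma)=0.311\ldots$.
\begin{itemize}
\item If $\rho<\eta$, take $\mu=2\rho$ and $\nu=0$. The right side of \eqref{eq:final} is $2\phi(\rho)+(4\sigma\rho-c)x\leq2\kappa<1.07$.
\item If $\rho>1-\eta$, take $\mu=\nu=0$. Since $\rho>2/3$ and $E\leq c$, the right side is at most $2\phi(2/3)+cy<1.09$.
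\item If $\eta\leq\rho\leq1-\eta$, take $\mu=\rho+\eta$ and $\nu=\rho-\eta$. The right side equals $2\phi(\rho)+4\sigma\rho^2-c\rho$, which is at most $2c+\sigma$ by \eqref{eq:tight}.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cert}]
Read the indices of $F$ modulo $2$. On $[0,t_0]$ let $F_1=3\phi/4$ and $F_0=\phi/4$. By Lemma \ref{lem:base}, $(F_1^{t_0},F_0^{t_0})$ is admissible.

Suppose that both functions are defined up to $t=t_{j-1}$, that they sum to $\phi$, and that $(f,h)=(F_j^t,F_{j+1}^t)$ is admissible. Extend $(f,h)$ by \eqref{eq:ext} with $\lambda=t_j/t\geq\omega$. For $t\leq x\leq t_j$ set
\[
F_j(x)=tf(x/t)+xF_j(t)/t,\qquad F_{j+1}(x)=\phi(x)-F_j(x).
\]
Then $F_j^t=f$ and $F_{j+1}^t=h$ on $[0,\lambda]$. By Lemma \ref{lem:step} and \eqref{eq:norm}, $\delta_{F_j}(g,r)\leq cg$ whenever $t_{j-1}\leq g\leq g+r\leq t_j$, and later extensions do not change these values. By Lemma \ref{lem:next}, $(F_{j+1}^{t_j},F_j^{t_j})=(h^\lambda,f^\lambda)$ is admissible, so the induction continues. At $t_N=1$, condition (A1) and \eqref{eq:norm} show that $F_0$ and $F_1$ are subadditive on $[0,1]$.
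\end{proof}

\section{A Worst-Case Family of Distributions}
\label{sec:example}
We complete the proof of Theorem \ref{thm:main} by verifying a finite form of the geometric example of \cite{CKQGK}. For $k\geq0$ let $C_k=\{3\cdot2^{-j}:0\leq j<k\}$, and consider the multisets
\[
S_k=\{4\}\cup C_k,\qquad S_k'=\{2,2\}\cup C_k .
\]
Both have total mass $Z_k=10-6\cdot2^{-k}$. Let $\mathbf p=S_k/Z_k$ and $\mathbf q=S_k'/Z_k$, padding $\mathbf p$ with a zero. Since $\mathbf p$ is obtained by merging two states of $\mathbf q$, we have $H^*(\mathbf p,\mathbf q)=H(\mathbf q)$.

We follow the algorithm in unnormalized masses. These do not depend on how ties are broken. For $k\geq1$, the first step matches $4$ with $3$ and the second matches $3$ with $2$. The assigned masses are $3$ and $2$, and what remains is $S_{k-1}'/2$ on the first side and $S_{k-1}/2$ on the second. For $k=0$, the assigned masses are $2$ and $2$. By induction, the output consists of $C_k$ together with a mass of $4$ divided in the proportions
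\[
\tfrac12,\ \tfrac14,\ \dots,\ 2^{-(k+1)},\ 2^{-(k+1)} .
\]
These proportions have entropy $2-2^{-k}$. In $\mathbf q$ the same mass is divided into two halves, with entropy $1$. Hence
\[
H(\mathbf U)-H^*(\mathbf p,\mathbf q)=\frac{4(1-2^{-k})}{10-6\cdot2^{-k}},
\]
which tends to $2/5$ as $k\to\infty$.

\end{document}
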